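\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\sI}{\mathsf I}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\CRd}{\mathbf{CR}_{\rm d}}
\newcommand{\regret}{\mathbf{Regret}}
\newcommand{\ps}{{(\mathbf p,\mathbf s)}}

\begin{document}
\title{A Dichotomy for the Competitive Capacity of\\ Memoryless Channels on Fixed Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rateless communication, without feedback or shared randomness, over an unknown member of a family of memoryless channels. The competitive capacity is the largest fraction of the true channel's capacity that one code can guarantee, with rate measured by the expected decoding time. We determine it for every family, finite or infinite, of positive-capacity channels on fixed finite alphabets. If an explicit Kraft-type sum is finite, it is given by a game between a prior on channels and a schedule of input distributions. Otherwise it is zero. For finite families the result is single-letter and corrects the formula of Langberg and Sabag: with $n$ channels, the true value can exceed theirs by a factor $2n/(n+1)$, and by no more. Their formula is exact when expected times are replaced by deadlines. We determine the deadline version and the optimal regret in the same generality. As an example, the family of binary erasure channels has competitive capacity $1$, while that of binary symmetric channels has competitive capacity $0$.
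\end{abstract}

\section{Introduction}
A block code for an unknown channel must operate at a rate that the worst candidate channel supports. A rateless code need not. Its encoder sends an unending codeword, and its decoder stops once it has seen enough, so that better channels lead to earlier decisions. Such a code can be judged by comparing its rate on each channel with the capacity of that channel.

Langberg and Sabag \cite{LS} formalized this comparison. The \emph{competitive capacity} $\CR$ is the best worst-case ratio between the two rates, and the \emph{regret} is the best worst-case difference. Their main theorem gives a single-letter formula for $\CR$ when the family is finite. The corresponding code follows one \emph{schedule}, that is, it changes its input distribution at prescribed times.

Channel uncertainty, however, is usually continuous. A natural family contains infinitely many channels, and their capacities may be arbitrarily small. A message of fixed length must then be served on infinitely many time scales by one codebook and one stopping rule. This work determines when that is possible, and at what competitive ratio.

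\subsection{Our results and related work}
All results concern families of positive-capacity channels with common finite alphabets. No other assumption is made on the family.

Theorem~\ref{th:main} determines $\CR$. There are two cases. Either $\CR$ equals a quantity $\Gamma\ge1/|\cX|$, which is the infimum of single-letter expressions over finite subfamilies, or $\CR=0$. The case is decided by a sum that involves only the capacities and the output distributions under a uniform input. The same dichotomy holds if the decoder must meet a deadline with high probability. Theorem~\ref{th:regret} determines the regret.

The result is new for finite families too, because the formula in \cite[Theorem~1]{LS} is not correct for the expected-time criterion under which it is stated.\footnote{All references to \cite{LS} are to its arXiv version.} The encoder can gain by letting the message select the schedule. We give two channels for which that formula yields $1/2$ whereas $\CR=2/3$. The formula is exact for deadlines (Corollary~\ref{cor:finite}), and Proposition~\ref{pr:gap} finds the largest possible gap between the two criteria.

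\subsubsection{Related work}
The closest work is \cite{LS}, from which we take the model and the use of schedules. Time-varying input distributions and the ``bilingual speaker'' example go back to static broadcasting \cite{SF,Shulman}. The sequel \cite{LS2} treats arbitrarily varying channels, which we do not consider. Randomizing between strategies to improve expected decoding times is known in other settings \cite{PPV,Musy}.

Our decoder compares an empirical mutual information with a threshold, as in \cite{Shulman,TT}, and our codebook satisfies a variant of the packing lemma of \cite{CK}. The usual analysis loses factors polynomial in the blocklength. We cannot afford these, since the blocklength is unbounded for a fixed message size. We avoid them through an inequality of R.~Agrawal \cite{Agrawal}.

The case $\CR=0$ is related to Farrell's iterated-logarithm lower bound for sequential tests \cite{Farrell}; see \cite{ARR} for generalizations. Summing a change-of-measure bound over separated time windows, as our converse does, is a technique from that area \cite{ChenLi}. What we add is a necessary and sufficient condition for channel families, and the fact that the obstruction costs nothing whenever it does not force $\CR=0$.

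\section{Model: Competitive analysis for general families}
The alphabets $\cX,\cY$ are finite, $q=|\cX|$, and $u$ is the uniform distribution on $\cX$. Logarithms are natural. We write $I(p,W)$ for the mutual information of channel $W$ under input distribution $p$, and $pW$ for the output distribution. Let $\cW$ be any nonempty set of channels from $\cX$ to $\cY$ with capacities $C_W>0$. Note that $C_W\le\log q\le q$.

\subsection{Code}
The message $M$ is uniform on a finite set $\cM$, and $k=\log|\cM|$. A code consists of codewords $x(m)\in\cX^\infty$, a stopping time $\tau$ of the output sequence, and a decision $\hat M$ based on $Y^\tau$. All three are deterministic maps that may depend on $\cW$ but not on the channel in use. Never stopping counts as an error, and $P_e=\sup_{W\in\cW}\PP_W(\hat M\ne M)$.

\begin{definition}
A ratio $\alpha>0$ is achievable if, for every $\epsilon>0$, there are codes with arbitrarily large $k$, with $P_e\le\epsilon$, and with
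\begin{equation}\label{eq:def}
\E_W[\tau]\le\frac{k}{\alpha C_W}\qquad\text{for all }W\in\cW.
\end{equation}
The competitive capacity $\CR$ is the supremum of the achievable ratios, or $0$ if there are none. The deadline version $\CRd$ is defined by replacing \eqref{eq:def} with $\PP_W(\tau>k/(\alpha C_W))\le\epsilon$ for all $W\in\cW$.
\end{definition}

\begin{definition}
$\regret$ is the infimum of those $r\ge0$ for which such codes exist with \eqref{eq:def} replaced by $C_W-k/\E_W[\tau]\le r$ for all $W\in\cW$.
\end{definition}

The benchmark in \cite{LS} is the least expected time of a code that knows $W$, which the proofs there replace by $k/C_W$. We use $k/C_W$ from the start. The former is at least $((1-\epsilon)k-\log2)/C_W$ \cite{PPV}, so our lower bounds on $\CR$, including the counterexample, hold under either convention.

\section{Main results}
We begin with a small example that explains the form of the answer.

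\subsection{Letting the message choose the schedule}\label{sec:simple}
Let $\cX=\{1,2\}\times\{0,1\}$ and $\cY=\{0,1\}$. An input is a language and a bit. For $s=1,2$, channel $W_s$ outputs the bit if the language is $s$, and a fair coin otherwise. Each capacity is one bit, and the two mutual informations sum to at most one bit. Under any one schedule, some channel therefore needs twice its optimal time, and the formula of \cite{LS} gives $1/2$.

Now take a message of $K$ bits and append $\lceil\sqrt K\rceil$ zeros. Send this string in the language selected by its first bit, and then again in the other language. The decoder accepts the first copy if the zeros are intact, and otherwise takes the second. The error probability is at most $2^{-\sqrt K}$, and the expected time on each channel is $(3/2+o(1))K$. Hence $\CR\ge2/3$.

The step of \cite{LS} that fails is its Lemma~2, whose proof treats the event $\{\tau=t\}$ as independent of an error at time $t$. In the code above, half of the messages are far from decodable at time $\E[\tau]$.

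\subsection{The competitive capacity and the optimal regret}
A \emph{schedule} is a map $\pi$ from $[0,\infty)$ to input distributions that is piecewise constant, with finitely many pieces in each bounded interval. Its accumulated information and normalized decoding time are
\[
A_W(\pi,t)=\int_0^t I(\pi(s),W)\,ds,\qquad T_W(\pi)=\inf\{t:A_W(\pi,t)\ge1\}\ \ge\ 1/C_W .
\]
A \emph{weight} is a function $a$ on $\cW$ with $0\le a(W)\le C_W$. With the convention $0\cdot\infty=0$, let
\begin{equation}\label{eq:Phi}
\Phi(a)=\sup_\lambda\ \inf_\pi\ \sum_W\lambda(W)\,a(W)\,T_W(\pi),
\end{equation}
where $\lambda$ ranges over finitely supported distributions on $\cW$. Write $C$ for the weight $W\mapsto C_W$, and put
\[
\Gamma=\frac1{\Phi(C)},\qquad
\Gamma_{\rm d}=\inf_{\cF\subseteq\cW\text{ finite}}\ \sup_\pi\ \min_{W\in\cF}\frac1{C_WT_W(\pi)}.
\]

These quantities describe the task of the encoder. The decoder has a further task, which is to recognize the time scale on which it should act. Let $\cW_j$ be the set of $W\in\cW$ for which $j$ is the least nonnegative integer with $2^jC_W\ge1$. Thus
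\begin{equation}\label{eq:scale}
1\le2^jC_W\le q\qquad(W\in\cW_j).
\end{equation}
Let $Q_W=uW$. Given $L\ge1$, call an output letter $y$ \emph{rare} for $W$ if $Q_W(y)<C_W/L$. Let $Q_W^L$ be the vector $Q_W$ with its rare entries set to zero. For nonnegative vectors we use the generalized divergence
\[
D(b\|v)=\sum_y d(b_y\|v_y),\qquad d(b\|v)=b\log\frac bv-b+v\ \ge0,
\]
where $d(0\|v)=v$, and $d(b\|0)=\infty$ for $b>0$.

\begin{definition}\label{def:time}
The family $\cW$ is \emph{timeable} if, for some $L\ge1$,
\begin{equation}\label{eq:kraft}
\sup_Q\ \sum_{j\ge0}\kappa_j(Q)<\infty,\qquad\text{where}\quad
\kappa_j(Q)=\sup_{W\in\cW_j}\exp\Big(-\frac{L\,D(Q_W^L\|Q)}{C_W}\Big).
\end{equation}
Here $Q$ ranges over all distributions on $\cY$, and $\kappa_j=0$ if $\cW_j$ is empty.
\end{definition}

Intuitively, the sum counts the scales at which pure noise with law $Q$ can be mistaken for the output of a channel of that scale. If $\inf_W C_W>0$, only finitely many $\cW_j$ are nonempty, so the family is timeable.

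\begin{theorem}[Competitive capacity]\label{th:main}
Let $\cW$ be any family of positive-capacity channels from a finite $\cX$ to a finite $\cY$. If $\cW$ is timeable, then
\[
\CR=\Gamma\qquad\text{and}\qquad\CRd=\Gamma_{\rm d},
\]
and both are at least $1/|\cX|$. If $\cW$ is not timeable, then $\CR=\CRd=0$.
\end{theorem}

For a finite family $\{W_1,\dots,W_n\}$, we can state the result through the times used in \cite{LS}. Given input distributions $\mathbf p=(p_1,\dots,p_n)$ and an ordering $\mathbf s$ with all $I(p_i,W_{s_i})>0$, these are
\begin{equation}\label{eq:rec}
T_i^{\ps}=\sum_{j\le i}\Delta_j,\qquad
\Delta_i=\frac{\big(1-\sum_{j<i}\Delta_jI(p_j,W_{s_i})\big)_+}{I(p_i,W_{s_i})}.
\end{equation}

\begin{corollary}[Finite families]\label{cor:finite}
For $n$ channels with positive capacities $C_1,\dots,C_n$,
\[
\frac1{\CR}=\sup_\lambda\ \inf_{\mathbf p,\mathbf s}\ \sum_{i=1}^n\lambda_{s_i}C_{s_i}T_i^{\ps},
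\qquad
\CRd=\sup_{\mathbf p,\mathbf s}\ \min_i\frac1{C_{s_i}T_i^{\ps}}.
\]
\end{corollary}

The second expression is the one given for $\CR$ in \cite{LS}. The corollary is proved in Appendix~\ref{app:finite}. For the regret, no timing condition is needed.

\begin{theorem}[Optimal regret]\label{th:regret}
For every family as in Theorem~\ref{th:main}, timeable or not,
\[
\regret=\inf\{r\ge0:\ \Phi((C-r)_+)\le1\}.
\]
\end{theorem}

We prove Theorem~\ref{th:regret} alongside Theorem~\ref{th:main}, in Sections~\ref{sec:ach} and~\ref{sec:con}.

\subsection{Connecting expected times and deadlines}
\begin{proposition}\label{pr:gap}
For a family of $n$ channels,
\[
\CRd\le\CR\le\frac{2n}{n+1}\,\CRd .
\]
For each $n$, some family with $2n$ inputs and two outputs attains the upper bound. For infinite families, $\CRd\le\CR\le2\,\CRd$.
\end{proposition}

The inequalities are proved in Appendix~\ref{app:gap}. The first example below attains the bound.

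\section{Examples}\label{sec:ex}

\noindent{\bf $\bullet$ A speaker of $n$ languages:}
Extend the family of Section~\ref{sec:simple} to $n$ languages. Each capacity is $\log2$, and $\sum_sI(p,W_s)\le\log2$ for every $p$. The last channel to finish thus has $C_WT_W\ge n$, and serving the languages one after another achieves this. So $\CRd=1/n$. A uniformly random order gives each channel the mean value $(n+1)/2$ of $C_WT_W$, so $\Phi(C)\le(n+1)/2$. Together with the upper bound in Proposition~\ref{pr:gap}, this gives $\CR=2/(n+1)$.

\smallskip\noindent{\bf $\bullet$ Binary symmetric channels:}
Take any family of binary symmetric channels whose capacities are positive with infimum $0$. The uniform input is optimal for all of them, so $\Gamma=1$. Every $Q_W$ is uniform. For uniform $Q$ and any $L$, each nonempty class with $j\ge2$ has $\kappa_j(Q)=1$. Hence $\CR=0$, although every finite subfamily has competitive capacity $1$.

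\smallskip\noindent{\bf $\bullet$ Erasure channels:}
Suppose that, for some $L\ge1$, each $W\in\cW$ has a letter $y$ with $C_W/L\le Q_W(y)\le LC_W$. Put $s=\log(Q_W(y)/Q(y))$. Then
\[
L\,D(Q_W^L\|Q)/C_W\ \ge\ e^{-s}-1+s\ \ge\ |s|-1 .
\]
For $W\in\cW_j$, the number $s$ is within a constant of $-\log(2^jQ(y))$. So $\sum_j\kappa_j(Q)$ is bounded by $|\cY|$ two-sided geometric series, uniformly in $Q$, and the family is timeable. In particular, the family of all binary erasure channels of positive capacity has $\CR=\Gamma=1$.

\smallskip\noindent{\bf $\bullet$ A sharp threshold:}
Fix $\beta\ge0$, let $\theta_i=4^{-i}$ and $b_i=\theta_i(\log i)^\beta$, and consider the binary channels
\[
W_i(1|x)=\tfrac12+b_i+(-1)^x\theta_i,\qquad i\ge i_0,
\]
with $i_0$ large. Then $C_{W_i}=\Theta(\theta_i^2)$, no letter is rare, and each class $\cW_j$ has boundedly many members. For uniform $Q$ we have $D(Q_{W_i}\|Q)/C_{W_i}=O((\log i)^{2\beta})$. So if $\beta<1/2$, the sum in \eqref{eq:kraft} diverges for every $L$.

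For arbitrary $Q$, all but at most one $i$ satisfy $|Q_{W_i}(1)-Q(1)|\ge b_i/2$, because $b_i>3b_{i+1}$. If $\beta\ge1/2$, Pinsker's inequality bounds the corresponding terms by $i^{-cL}$ with a fixed $c>0$. This is summable for large $L$. Thus $\CR>0$ exactly when $\beta\ge1/2$.

\section{Proof of Theorem~\ref{th:main}: Achievability}\label{sec:ach}
We use three elementary facts. The first two hold because $I(\cdot,W)$ is concave and nonnegative.
\begin{itemize}
\item[(F1)] If $p'\ge cp$ entrywise, then $I(p',W)\ge cI(p,W)$. In particular, $I(p',W)\ge\mu C_W$ if all entries of $p'$ are at least $\mu$. The constant schedule $u$ then shows that $\Phi(a)\le q$ and $\Gamma,\Gamma_{\rm d}\ge1/q$.
\item[(F2)] Replacing a schedule on an interval by its average there does not decrease the information accumulated over that interval.
\item[(F3)] The stretched schedule $\pi^s(t)=\pi(t/s)$ satisfies $A_W(\pi^s,st)=sA_W(\pi,t)$.
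\end{itemize}
Throughout, $0<\eta<1/2$, and constants in $O(\eta)$ depend only on $q$. Let $\cP_\eta$ be the set of input distributions with all entries at least $\eta/q$.

The code rests on three lemmas. The first shows that finitely many schedules serve all scales at once. This matters because the message is the encoder's only source of randomness.

\begin{lemma}[Schedules]\label{lem:sched}
(i) For every weight $a$, there are finitely many $\cP_\eta$-valued schedules $\pi_1,\dots,\pi_N$ such that
\[
\frac1N\sum_{\nu=1}^Na(W)T_W(\pi_\nu)\le\Phi(a)+O(\eta)\qquad\text{for all }W\in\cW.
\]
(ii) There is one $\cP_\eta$-valued schedule $\pi$ with $C_WT_W(\pi)\le1/\Gamma_{\rm d}+O(\eta)$ for all $W\in\cW$.
\end{lemma}

\begin{IEEEproof}
By (F1), every $\cP_\eta$-valued schedule satisfies
\begin{equation}\label{eq:crude}
a(W)T_W(\pi)\le C_WT_W(\pi)\le q/\eta .
\end{equation}
Set $b=\lceil q\eta^{-2}(1+\log(q/\eta^2))\rceil$. We first prove (i) for a subfamily whose capacities lie in an interval $(c,e^bc]$, using a number $N_0$ of schedules that depends only on $q$ and $\eta$.

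Choose a finite $G\subset\cP_\eta$ such that each $p\in\cP_\eta$ satisfies $e^{-\eta}g\le p\le e^\eta g$ for some $g\in G$. Classify the channels by the integers $\lfloor\eta^{-1}\log(I(g,W)/c)\rfloor$, $g\in G$. Since $I(g,W)/c\in[\eta/q,e^b]$, there are at most $n_0=n_0(q,\eta)$ classes. By (F1), channels $W,W'$ in the same class satisfy $I(p,W)\ge e^{-3\eta}I(p,W')$ on $\cP_\eta$. In each class choose a representative $W'$ with $a(W')\ge e^{-\eta}a(W)$ for all its members $W$.

The infimum in \eqref{eq:Phi} may be restricted to schedules whose times are all finite, by switching to $u$ once the channels with $\lambda(W)a(W)>0$ have finished. Apply the minimax theorem to the convex hull of the resulting vectors $(a(W')T_{W'}(\pi))_{W'}$. It gives a point with all coordinates at most $\Phi(a)+\eta$. By Carath\'eodory's theorem, this point is a mixture of at most $n_0+1$ of the vectors.

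Replace each schedule $\pi$ in the mixture by $(1-\eta)\pi+\eta u$, stretched by $s=e^{3\eta}/(1-\eta)$. By (F1) and (F3), the new time of any $W$ is at most $s$ times the old time of its representative. Finally, round the mixture probabilities to multiples of $1/N_0$, where $N_0=\lceil(n_0+1)q/\eta^2\rceil$. By \eqref{eq:crude} this costs at most $\eta$. This proves the claim for the subfamily.

We join the scales by the shifting technique of \cite{HM}. For an offset $o\in\{0,\dots,b-1\}$, partition $(0,\infty)$ into the intervals $[e^{o+zb},e^{o+(z+1)b})$, $z\in\mathbb Z$. To each interval attach the $N_0$ schedules just constructed for the channels with $1/C_W$ in that interval. Use $u$ if there are no such channels, as happens for all sufficiently negative $z$. Let $\pi_{o,\nu}$ agree on each interval with the $\nu$th schedule attached to it.

Fix $W$. The range $[\eta/C_W,\,q/(\eta C_W)]$ contains at most $1+\log(q/\eta^2)$ integer powers of $e$. So for all but a fraction $\eta^2/q$ of the offsets, it lies within one interval of the partition. For such an offset, $\pi_{o,\nu}$ agrees with the schedule $\pi$ attached to that interval from time $\eta/C_W$ to time $T_W(\pi)$. Hence $A_W(\pi_{o,\nu},T_W(\pi))\ge1-\eta$. After stretching every $\pi_{o,\nu}$ by $1/(1-\eta)$, its time is at most $T_W(\pi)/(1-\eta)$. The remaining offsets contribute at most $\eta$ to the average, by \eqref{eq:crude}. This proves (i), with $N=bN_0$.

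For (ii), let $\beta=1/\Gamma_{\rm d}+\eta\ge1$. Consider schedules that are constant between consecutive points of the grid $\{0\}\cup\{(1+\eta)^i/q:i\ge0\}$. They form a compact product of simplices. The conditions $A_W(\pi,(1+\eta)\beta/C_W)\ge1$, $W\in\cW$, are closed. Any finitely many can be met, by the definition of $\Gamma_{\rm d}$ and (F2). Hence one schedule meets them all. Mix it with $u$ as above and stretch by $1/(1-\eta)$.
\end{IEEEproof}

For words $x,y$ of length $\ell$, let $\sI(x;y)$ be $\ell$ times the mutual information of their joint type. We need bounds on $\sI$ whose constants do not depend on $\ell$. We use \cite[Theorem~I.3]{Agrawal}: if $\hat P$ is the empirical distribution of $\ell$ independent samples from a distribution $P$ on $s$ letters, then
\begin{equation}\label{eq:agr}
\E\,e^{\rho\ell D(\hat P\|P)}\le(1-\rho)^{-(s-1)}\qquad(0\le\rho<1).
\end{equation}

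\begin{lemma}[Empirical information]\label{lem:emp}
Let $x\in\cX^\ell$ have type $p$ with entries at least $\mu>0$. Let $Y$ be the output of $W$ on input $x$, and put $J=\ell I(p,W)$. For $\theta,\rho\in(0,1)$ and $c_\rho=(1-\rho)^{-q^2|\cY|}$:
\begin{itemize}
\item[(a)] $\E\,e^{-\theta\sI(x;Y)}\le\exp(-\theta(1-\theta)\mu^\theta J)$;
\item[(b)] $\E\,e^{\sI(x;Y)/4}\le c_{1/2}\,e^{J/\mu}$;
\item[(c)] $\E\,e^{\rho\sI(x';Y)}\le c_\rho\,e^{\rho\sI(x;x')}$ for every $x'\in\cX^\ell$;
\item[(d)] $\E\,e^{\rho\sI(x;X')}\le c_\rho$ if $X'\in\cX^\ell$ has i.i.d.\ entries.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $R=pW$, denote empirical distributions by $\hat P$, and set
\[
\imath=\sum_t\log\frac{W(Y_t|x_t)}{R(Y_t)},\qquad Z=\sum_t\log\frac{\hat P(Y_t|x_t)}{W(Y_t|x_t)}.
\]
Then $\sI(x;Y)=\imath+Z-\ell D(\hat P_Y\|R)$, and data processing gives $\ell D(\hat P_Y\|R)\le Z$. Hence
\begin{equation}\label{eq:sand}
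\imath\le\sI(x;Y)\le\imath+Z.
\end{equation}
Applying \eqref{eq:agr} to each input letter separately gives $\E e^{\rho Z}\le c_\rho$. For a channel from $\cX$ to $\cX$ with equal rows, the same bound holds and $\imath=0$. This proves (d).

Let $\varphi(v)=v\log v-v+1$. For $0\le v\le1/\mu$,
\[
v^{1-\theta}\le1+(1-\theta)(v-1)-\theta(1-\theta)\mu^\theta\varphi(v),\qquad (v-1)^2\le\frac2\mu\varphi(v).
\]
In each inequality the two sides agree to first order at $v=1$, and their second derivatives are ordered. Take $v=W(y|x_t)/R(y)\le1/\mu$ and average over $y\sim R$. The mean of $v$ is $1$, and the mean of $\varphi(v)$ is $D(W(\cdot|x_t)\|R)$. These divergences sum to $J$. Multiplying over $t$ gives
\[
\E e^{-\theta\imath}\le e^{-\theta(1-\theta)\mu^\theta J},\qquad \E e^{\imath}\le e^{2J/\mu}.
\]
Now (a) follows from \eqref{eq:sand}, and (b) from \eqref{eq:sand} and the Cauchy--Schwarz inequality.

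For (c), the chain rule gives
\[
\sI(x';Y)\le\sI(x;x')+\sum_t\log\frac{\hat P(Y_t|x_t,x'_t)}{\hat P(Y_t|x_t)}.
\]
Since $\hat P(\cdot|\cdot)$ maximizes the likelihood, replacing the denominator by $W(Y_t|x_t)$ can only increase the sum. Then apply \eqref{eq:agr} to each of the $q^2$ pairs of input letters.
\end{IEEEproof}

The third lemma turns condition \eqref{eq:kraft} into an estimate of $1/C_W$. A \emph{pilot round} consists of $q$ channel uses, one with each input letter.

\begin{lemma}[Clock]\label{lem:clock}
Let $\cW$ be timeable and $\delta>0$. There are a constant $K$ and a stopping time $\sigma$ on a sequence of pilot rounds such that, for all $V\in\cW$,
\[
\PP_V(\sigma<1/C_V)\le\delta,\qquad\E_V[(C_V\sigma)^2]\le K.
\]
\end{lemma}

\begin{IEEEproof}
Fix $L$ as in Definition~\ref{def:time}. Put $h=2\sqrt{|\cY|}$ and $B_1=\lceil36h^2L\rceil$. The constants $c_1,c_2,c_3$ below do not depend on $j$ or on the true channel $V$. We combine two tests.

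\emph{The output test at scale $j$} uses $n=B_12^j$ rounds. Let $U_y$ be the number of occurrences of the output $y$. It is a sum of independent Bernoulli variables, with mean $v_y=nqQ_V(y)$. The test passes if some $W\in\cW_j$ satisfies
\begin{equation}\label{eq:test}
|U_y-b_y|\le h\sqrt{b_y}\quad\text{for all }y,\qquad\text{where }b_y=nqQ_W(y).
\end{equation}
If $V\in\cW_j$, it passes with probability at least $3/4$, by Chebyshev's inequality.

To bound the passing probability for general $V$, suppose that \eqref{eq:test} holds. We use the inequality
\begin{equation}\label{eq:var}
d(U_y\|v_y)\ge sU_y-v_y(e^s-1)\qquad(s\in\mathbb R).
\end{equation}
If $y$ is not rare for $W$, then $b_y\ge36h^2$ by \eqref{eq:scale}. Thus $U_y>0$, and so almost surely $v_y>0$. With $s=\log(b_y/v_y)$, \eqref{eq:var} gives $d(U_y\|v_y)\ge d(b_y\|v_y)-h\sqrt{b_y}\,|s|$. Also
\[
d(b_y\|v_y)=b_y(e^{-s}-1+s)\ge\tfrac13b_y\min(s^2,|s|).
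\]
The term $h\sqrt{b_y}\,|s|$ is at most $b_y|s|/6$, and also at most $b_ys^2/6+3h^2/2$. Therefore
\[
d(U_y\|v_y)\ge\tfrac12d(b_y\|v_y)-\tfrac32h^2 .
\]
If $y$ is rare for $W$, then $b_y\le B_1q^2$, so $U_y$ is bounded by a constant. Taking $s=-\log2$ gives $d(U_y\|v_y)\ge\frac12d(0\|v_y)-U_y$. Summing over $y$,
\[
D(U\|v)\ge\frac{nq}2D(Q_W^L\|Q_V)-c_1\ge|\cY|\,\frac{L\,D(Q_W^L\|Q_V)}{C_W}-c_1 .
\]
The Chernoff bound gives $\PP_V(d(U_y\|v_y)\ge z)\le2e^{-z}$, and hence $\PP_V(D(U\|v)\ge z)\le2|\cY|e^{-z/|\cY|}$. So the test passes with probability at most $c_2\kappa_j(Q_V)$. By \eqref{eq:kraft},
\begin{equation}\label{eq:few}
\sum_{j\ge0}\PP_V(\text{the output test at scale $j$ passes})\le c_3 .
\end{equation}

\emph{The dependence test $(j,r)$}, for $r\ge1$, uses $B_2r2^j$ rounds, where the integer $B_2$ is chosen below. It passes if its input and output words satisfy $\sI\ge B_2r/(4q)$. Apply Lemma~\ref{lem:emp} with $\mu=1/q$. If $V\in\cW_j$, then $J\ge B_2r$, and part (a) with $\theta=1/2$ bounds the probability of failing by $e^{-B_2r/(8q)}$. If $B_2r2^jC_V\le1$, then $J\le q$, and part (b) bounds the probability of passing by $c_{1/2}e^{q^2}e^{-B_2r/(16q)}$.

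Let $t_{j,r}=(B_1+B_2)2^jr^2$. Trial $(j,r)$ runs both tests, on disjoint sets of rounds within $(t_{j,r-1},t_{j,r}]$. Let $\sigma$ be the least $t_{j,r}$ for which both pass. The two tests of a trial are independent, so \eqref{eq:few} gives
\[
\PP_V(\sigma<1/C_V)\le c_3\,c_{1/2}\,e^{q^2}\sum_{r\ge1}e^{-B_2r/(16q)}.
\]
Choose $B_2$ so that this is at most $\delta$ and $e^{-B_2/(8q)}\le1/4$. For $V\in\cW_j$, the trials $(j,1),(j,2),\dots$ are independent, and each succeeds with probability at least $1/2$. If the first success has index $r_0$, then $C_V\sigma\le q(B_1+B_2)r_0^2$. Since $\PP_V(r_0>r)\le2^{-r}$, the second moment is uniformly bounded.
\end{IEEEproof}

We can now construct the code.

\begin{theorem}\label{th:code}
Let $\cW$ be timeable, let $\pi_1,\dots,\pi_N$ be $\cP_\eta$-valued schedules, and let $\epsilon>0$. For all sufficiently large $k$ and any labeling $\nu:\cM\to\{1,\dots,N\}$, there is a code with $P_e\le\epsilon$ such that, for all $W\in\cW$ and $m\in\cM$,
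\begin{equation}\label{eq:time}
\E_W[\tau\mid M=m]\le(1+O(\eta))\,k\,T_W(\pi_{\nu(m)}).
\end{equation}
Moreover, given $M=m$, the time $\tau$ exceeds the right-hand side with probability at most $\epsilon$.
\end{theorem}

\begin{IEEEproof}
Put $\mu=\eta/q$, $\rho=1-\eta$, $\gamma=k/\rho^2$ and $k'=\gamma/\rho^3$. Take $\sigma$ from Lemma~\ref{lem:clock} with $\delta=\epsilon/2$. Apart from those in $O(\eta)$, constants may depend on $\cW,\eta,\epsilon$. They never depend on $k$, $W$, $m$ or the index $i$ below.

Let $n_{-1}=0$ and $n_i=\lceil(1+\eta)^i\sqrt k\rceil$ for $i\ge0$. Block $i$ consists of the codeword positions in $(n_{i-1},n_i]$. Fix an integer $w$ with $2(1+\eta)^{-w}\le\eta\mu$, so that $n_{i-w}\le\eta\mu n_i$ for $i\ge w$. Window $i$, for $i\ge w$, consists of blocks $i-w+1,\dots,i$.

\textbf{Encoding:} Let $p_{m,i}$ be the average of $\pi_{\nu(m)}$ over $[n_{i-1}/k',n_i/k']$. Draw the blocks $x_i(m)$ independently. Each is i.i.d.\ with law $p_{m,i}$, conditioned on its type being at least $\rho p_{m,i}$ entrywise. All blocks have length at least $\eta\sqrt k-1$, so for large $k$ each conditioning event has probability at least $1/2$. Define
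\[
\Xi_i=\frac1{|\cM|}\sum_m\sum_{m'\ne m}\exp\Big(\rho\sum_{b=i-w+1}^i\sI(x_b(m);x_b(m'))\Big).
\]
Lemma~\ref{lem:emp}(d) gives $\E\,\Xi_i\le(2c_\rho)^we^k$. Hence the condition
\begin{equation}\label{eq:pack}
\Xi_i\le6w(2c_\rho)^we^k
\end{equation}
fails with probability at most $1/(6w)$. Each failure event is mutually independent of all but at most $2w-2$ of the others.

The local lemma \cite{AS} states that finitely many events can be avoided simultaneously if each has probability at most $p$, each is mutually independent of all but at most $d$ others, and $ep(d+1)\le1$. So any finitely many of the conditions \eqref{eq:pack} can be met along with the type constraints. Every condition involves finitely many symbols. By compactness, one infinite codebook meets them all, and we fix it.

The encoder sends a pilot round before each group of $f=\lceil q/\eta\rceil$ codeword symbols. The first $n$ codeword symbols then take at most $(1+\eta)n+q$ channel uses, which include at least $n/f$ pilot rounds.

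\textbf{Decoding:} The decoder runs the clock on the pilots. At the end of each block $i\ge w$ with $\sigma\le n_i/f$, it computes the scores
\[
S_i(m)=\sum_{b=i-w+1}^i\sI(x_b(m);Y_b),
\]
where $Y_b$ is the output in block $b$. If some score is at least $\gamma$, it stops and outputs the first message with such a score.

\textbf{Analysis:} Consider first the wrong messages. By Lemma~\ref{lem:emp}(c) and \eqref{eq:pack}, for every $W$ and $i\ge w$,
\begin{equation}\label{eq:wrong}
\PP_W\big(S_i(m')\ge\gamma\text{ for some }m'\ne M\big)\le e^{-\rho\gamma}c_\rho^w\,\Xi_i=O(e^{-\eta k}).
\end{equation}

Now fix $W$ and the transmitted message $m$. Write $A(t)=A_W(\pi_{\nu(m)},t)$ and $T=T_W(\pi_{\nu(m)})$. Let $J_i$ be the sum, over the blocks of window $i$, of the quantity $J$ of Lemma~\ref{lem:emp}. By (F1) and (F2),
\[
J_i\ge\rho k'\big[A(n_i/k')-A(n_{i-w}/k')\big]\ge\rho^2k'A(n_i/k').
\]
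The second step uses $\mu C_Wt\le A(t)\le C_Wt$ and $n_{i-w}\le\eta\mu n_i$.

Let $i^*$ be the least index with $n_{i^*}\ge k'T$. Since $T\ge1/q$, for large $k$ we have $i^*>w$ and $n_{i^*}\le(1+\eta)k'T+1$. For $i\ge i^*$,
\begin{equation}\label{eq:J}
\rho J_i\ge\gamma,\qquad J_i\ge\rho^2\mu C_Wn_i .
\end{equation}
All block types have entries at least $\mu/2$. Choose $\theta>0$ with $(1-\theta)(\mu/2)^\theta>1-\eta/2$. Lemma~\ref{lem:emp}(a) and Markov's inequality give a constant $c>0$ such that
\begin{equation}\label{eq:right}
\PP_W\big(S_i(m)<(1-\eta/2)J_i\mid M=m\big)\le e^{-cC_Wn_i}.
\end{equation}
Let $\tau'$ be the number of codeword symbols received when the decoder stops. For $i\ge i^*$,
\[
\PP_W(\tau'>n_i\mid M=m)\le\PP_W(\sigma>n_i/f)+e^{-cC_Wn_i}=O\big((C_Wn_i)^{-2}\big).
\]
Since $C_Wn_{i^*}\ge k$, the event $\tau'>n_{i^*}$ has probability $O(k^{-2})$. Since the $n_i$ grow geometrically,
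\[
\E_W[\tau'\mid M=m]\le n_{i^*}+\sum_{i\ge i^*}n_{i+1}\,O\big((C_Wn_i)^{-2}\big)=n_{i^*}\big(1+O(k^{-2})\big).
\]
Both claims on the decoding time follow from $\tau\le(1+\eta)\tau'+q$.

Finally, $n_{i^*}\le2k'/(\mu C_W)$ for every message. An error therefore requires that $\sigma<1/C_W$, or that $\tau'>n_{i^*}$, or that a wrong message reaches the threshold at an index $i$ with
\[
1/C_W\le n_i\le2k'/(\mu C_W).
\]
There are $O(\log k)$ such indices, whatever the value of $C_W$. By \eqref{eq:wrong}, $P_e\le\epsilon/2+O(k^{-2})+O(e^{-\eta k}\log k)$, which is at most $\epsilon$ for large $k$.
\end{IEEEproof}

Apply Theorem~\ref{th:code} to the schedules of Lemma~\ref{lem:sched}(i) with $a=C$. Label the messages evenly, so that each label has probability at most $1/N+e^{-k}$. For large $k$ this gives $C_W\E_W[\tau]\le(\Phi(C)+O(\eta))k$ for all $W$. As $\eta$ and $\epsilon$ are arbitrary, $\CR\ge\Gamma$. In the same way, Lemma~\ref{lem:sched}(ii) gives $\CRd\ge\Gamma_{\rm d}$.

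For Theorem~\ref{th:regret}, omit the pilots and the clock, and use the threshold $\gamma_i=\gamma+(2/\rho)\log i$ in window $i$. The bound \eqref{eq:wrong} gains a factor $i^{-2}$, so its sum over all windows is $O(e^{-\eta k})$. For each $W$ we have $(1-\eta/2)J_i\ge\gamma_i$ for all large $i$, so the decoder stops almost surely by \eqref{eq:right}. Thus $P_e\to0$.

If $C_W\ge\eta$, then \eqref{eq:J} and $n_i\ge(1+\eta)^i\sqrt k$ give $(1-\eta/2)J_i\ge\gamma_i$ for all $i\ge i^*$, once $k$ exceeds a bound independent of $W$. So \eqref{eq:time} holds for these channels. Suppose that $\Phi((C-r)_+)\le1$, and use Lemma~\ref{lem:sched}(i) with $a=(C-r)_+$. Then $C_W-k/\E_W[\tau]\le r+O(\eta)$ when $C_W\ge\eta$, and this is trivial when $C_W<\eta$. Hence $\regret\le r$.

\section{Proof of Theorem~\ref{th:main}: Converse}\label{sec:con}
The converse has two parts. The first bounds the performance on each finite subfamily. In view of Section~\ref{sec:simple}, we attach a separate schedule to each codeword.

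\begin{lemma}\label{lem:conv}
Let $\cF\subseteq\cW$ be finite and $0<\eta<1/2$. There is a constant $H$ with the following property. For every code with $P_e\le\epsilon$, there are schedules $\pi_m$, $m\in\cM$, such that for all $W\in\cF$ we have $T_W(\pi_m)\le2H$ and
\begin{equation}\label{eq:conv}
\PP_W\big(\tau\le(1-\eta)^3k\,T_W(\pi_M)\big)\le\epsilon+o(1).
\end{equation}
The term $o(1)$ tends to zero as $k\to\infty$, uniformly over codes.
\end{lemma}

\begin{IEEEproof}
Let $H=q/(\eta\min_{W\in\cF}C_W)$, $k'=(1-\eta)k$ and $\ell=\lceil\sqrt k\rceil$. Cut each codeword $x(m)$ into blocks of length $\ell$, with types $p_{m,1},p_{m,2},\dots$. For $t<H$ set $\pi_m(t)=p_{m,b}$, where $(b-1)\ell\le k't<b\ell$. For $t\ge H$ set $\pi_m(t)=u$.

Fix $W\in\cF$. By (F1), $T_W(\pi_m)\le H+q/C_W\le(1+\eta)H$. Define
\[
n_m=\ell\,\big\lfloor k'\min(T_W(\pi_m),H)/\ell\big\rfloor .
\]
For large $k$ we have $n_m\ge(1-\eta)^2kT_W(\pi_m)-\ell\ge(1-\eta)^3kT_W(\pi_m)$. So it suffices to show that $\PP_W(\hat M=M,\ \tau\le n_M)=o(1)$.

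Group the messages by the types of their first $\lceil k'H/\ell\rceil$ blocks. There are at most $(\ell+1)^{O(\sqrt k)}=e^{o(k)}$ groups. Within a group, the number $n=n_m$ and the output law $R=\prod_{b\le n/\ell}(p_{m,b}W)^{\ell}$ do not depend on $m$. The sets $\mathcal D_m=\{\tau\le n,\ \hat M=m\}\subseteq\cY^n$ of the group are disjoint.

Given $M=m$, the variable $\imath=\log\big(W^n(Y^n|x(m))/R(Y^n)\big)$ is a sum of independent terms. Its mean is $k'A_W(\pi_m,n/k')\le(1-\eta)k$. Its variance is at most $2|\cY|n=O(k)$. To see this, use $\log^2(z/z')\le\log^2z+\log^2z'$ and $z\log^2z\le1$ for $z,z'\in(0,1]$, and sum over each block. Splitting $\mathcal D_m$ according to whether $\imath>(1-\eta/2)k$, Chebyshev's inequality gives
\[
\PP_W(\mathcal D_m\mid M=m)\le O(1/k)+e^{(1-\eta/2)k}R(\mathcal D_m).
\]
The numbers $R(\mathcal D_m)$ sum to at most $1$ in each group. Averaging over all $e^k$ messages gives $O(1/k)+e^{o(k)-\eta k/2}=o(1)$.
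\end{IEEEproof}

Let $a$ be a weight. Suppose that for every $\epsilon$ there are codes with arbitrarily large $k$, $P_e\le\epsilon$, and $a(W)\E_W[\tau]\le\beta k$ for all $W$. By \eqref{eq:conv}, for $W\in\cF$,
\[
\E_W[\tau]\ge(1-\eta)^3k\big(\E[T_W(\pi_M)]-2H(\epsilon+o(1))\big).
\]
The law of $\pi_M$ does not depend on $W$. For any $\lambda$ supported on $\cF$, it follows that
\[
\beta\ge(1-\eta)^3\Big(\inf_\pi\sum_W\lambda(W)a(W)T_W(\pi)-2qH(\epsilon+o(1))\Big).
\]
Letting $k\to\infty$, then $\epsilon\to0$, and then $\eta\to0$ gives $\Phi(a)\le\beta$. The choice $a=C$, $\beta=1/\alpha$ proves $\CR\le\Gamma$. The choice $a=(C-r)_+$, $\beta=1$ completes the proof of Theorem~\ref{th:regret}.

Suppose next that $\alpha$ is achievable for deadlines. By \eqref{eq:conv}, for each $W\in\cF$, at most a fraction $2\epsilon+o(1)$ of the messages have $(1-\eta)^3C_WT_W(\pi_m)>1/\alpha$. If $\epsilon<1/(2|\cF|)$ and $k$ is large, some message is exceptional for no $W\in\cF$. Its schedule has ratio at least $(1-\eta)^3\alpha$ on $\cF$. Hence $\CRd\le\Gamma_{\rm d}$.

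The second part of the converse completes the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:zero}
If $\CR>0$ or $\CRd>0$, then $\cW$ is timeable.
\end{lemma}

\begin{IEEEproof}
Under either assumption, there are a single code with $k\ge16$ and $P_e\le1/8$, and a constant $B\ge q$, such that $\PP_W(\tau>B/C_W)\le1/8$ for all $W$. In the first case this follows from Markov's inequality. We verify \eqref{eq:kraft} with $L=8q|\cY|B$.

Fix $W$ and a distribution $Q$ on $\cY$. Let $n=\lfloor B/C_W\rfloor$ and
\[
\mathcal E_W=\{1/C_W<\tau\le B/C_W\}.
\]
This event is determined by $Y^n$. The first $\lfloor1/C_W\rfloor$ outputs carry at most one nat about $M$. Fano's inequality thus gives $\PP_W(\hat M=M,\ \tau\le1/C_W)\le(1+\log2)/k\le1/8$. Hence $\PP_W(\mathcal E_W)\ge5/8$.

Since $W(y|x)\le qQ_W(y)$, each row of $W$ gives the rare letters total mass at most $C_W/(8B)\le1/8$. A rare letter therefore occurs in $Y^n$ with probability at most $1/8$. Let $W_x^L$ be row $x$ with its rare entries set to zero, let $z_x\ge1/2$ be its mass, and put $\tilde W_x=W^L_x/z_x$. For some message $m$, the law $\tilde P=\prod_{t\le n}\tilde W_{x_t(m)}$ of $Y^n$, given $M=m$ and no rare letter, satisfies $\tilde P(\mathcal E_W)\ge1/2$.

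We compare $\tilde P$ with $Q^n$. First,
\[
D(W_x^L\|Q)=z_xD(\tilde W_x\|Q)+d(z_x\|1)\ge\tfrac12D(\tilde W_x\|Q).
\]
Next, for each letter $y$,
\[
\frac1q\sum_xd\big(W(y|x)\|Q(y)\big)=\frac1q\sum_xd\big(W(y|x)\|Q_W(y)\big)+d\big(Q_W(y)\|Q(y)\big).
\]
The first terms on the right are nonnegative and sum over $y$ to $I(u,W)\le C_W$. Sum the identity over the letters that are not rare, and add $Q(y)$ to both sides for each rare letter. This gives $\frac1q\sum_xD(W_x^L\|Q)\le C_W+D(Q_W^L\|Q)$. Consequently,
\[
D(\tilde P\|Q^n)\le2qB\Big(1+\frac{D(Q_W^L\|Q)}{C_W}\Big).
\]
By data processing, $D(\tilde P\|Q^n)\ge\frac12\log(1/Q^n(\mathcal E_W))-\log2$. Since $L\ge4qB$,
\begin{equation}\label{eq:com}
Q^n(\mathcal E_W)\ge\tfrac14e^{-4qB}\exp\Big(-\frac{L\,D(Q_W^L\|Q)}{C_W}\Big).
\end{equation}

Now feed the decoder an infinite i.i.d.\ sequence with law $Q$. For $W\in\cW_j$, \eqref{eq:scale} shows that $\mathcal E_W\subseteq\{2^j/q<\tau\le B2^j\}$. Each value of $\tau$ lies in at most $1+\log_2(qB)$ of these ranges. Take the supremum over $W\in\cW_j$ in \eqref{eq:com} and sum over $j$. We obtain
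\[
\sum_j\kappa_j(Q)\le4e^{4qB}\big(1+\log_2(qB)\big),
\]
and the bound does not depend on $Q$.
\end{IEEEproof}

\section{Conclusions}
We determined the competitive capacity, its deadline version and the optimal regret for all families of positive-capacity memoryless channels on fixed finite alphabets. Under expected decoding times, the encoder can gain up to a factor of two by letting the message choose its schedule. An infinite family either has the competitive capacity predicted by its finite subfamilies or has competitive capacity zero, and \eqref{eq:kraft} decides which. Infinite alphabets and the speed of convergence in $k$ are not addressed here.

\appendices
\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}
\begin{IEEEproof}
Finite families are timeable. By Theorem~\ref{th:main}, it suffices to compare the times \eqref{eq:rec} with those of general schedules. In one direction, the schedule that uses each $p_j$ for time $\Delta_j$ satisfies $T_{W_{s_i}}(\pi)\le T_i^{\ps}$.

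Conversely, let $v$ be the vector of decoding times of a schedule, which we may assume to be finite. Consider the vectors $t$ with $0\le t\le v$ for which some schedule satisfies $A_W(\pi,t_W)\ge1$ for all $W$. By (F2), that schedule can be taken constant between consecutive points of $\{0\}\cup\{t_W\}_W$. The set of such $t$ is therefore compact, being a finite union of projections of compact sets.

Choose $t$ in this set with least coordinate sum, together with such a schedule $\pi$. Minimality gives $T_W(\pi)=t_W$ for all $W$. Let $\mathbf s$ order the channels by these times. Let $p_i$ be the value of $\pi$ on the $i$th interval, or $u$ if that interval is empty. Channel $W_{s_i}$ first reaches accumulated information $1$ at the end of the $i$th interval. So $I(p_i,W_{s_i})>0$, and the interval lengths obey \eqref{eq:rec}. Hence $T_i^{\ps}\le v_{W_{s_i}}$ for all $i$.
\end{IEEEproof}

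\section{Proof of Proposition~\ref{pr:gap}}\label{app:gap}
\begin{IEEEproof}
Let $|\cW|=n$. An average is at most a maximum, so $\Gamma\ge\Gamma_{\rm d}$. For the upper bound, (F3) gives
\[
\Gamma_{\rm d}=\sup_\pi\min_WA_W(\pi,1/C_W).
\]
Each $A_W(\pi,1/C_W)$ is concave in $\pi$. By the minimax theorem, some distribution $\lambda$ satisfies $\sum_W\lambda(W)A_W(\pi,1/C_W)\le\Gamma_{\rm d}$ for all $\pi$. Using (F3) again,
\begin{equation}\label{eq:dual}
\sum_W\lambda(W)A_W(\pi,s/C_W)\le s\,\Gamma_{\rm d}\qquad\text{for all $\pi$ and all $s>0$}.
\end{equation}
Fix $\pi$ with finite decoding times. Order the channels so that the numbers $z_i=C_{W_i}T_{W_i}(\pi)$ are nondecreasing, and write $\lambda_i=\lambda(W_i)$. Taking $s=z_i$ in \eqref{eq:dual} gives $\lambda_1+\dots+\lambda_i\le z_i\Gamma_{\rm d}$. We conclude with a computation familiar from single-machine scheduling \cite{Queyranne}:
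\[
\Gamma_{\rm d}\sum_i\lambda_iz_i\ \ge\ \sum_i\lambda_i\sum_{j\le i}\lambda_j\ =\ \frac{1+\sum_i\lambda_i^2}2\ \ge\ \frac{n+1}{2n}.
\]
Taking the infimum over $\pi$ gives $\Gamma\le\frac{2n}{n+1}\Gamma_{\rm d}$. For an infinite family, $\Gamma$ and $\Gamma_{\rm d}$ are the infima of their values on finite subfamilies, so $\Gamma_{\rm d}\le\Gamma\le2\Gamma_{\rm d}$. Theorem~\ref{th:main} transfers these bounds to $\CR$ and $\CRd$. Sharpness was shown in Section~\ref{sec:ex}.
\end{IEEEproof}

\end{document}
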